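# A dichotomy for estimating row-permuted matrices in polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation, from noisy and possibly sparse observations, of a matrix whose columns satisfy a shape constraint once its rows are suitably ordered. Exhaustive least squares satisfies an oracle inequality in this setting. We determine for which constraints this inequality can be matched efficiently. The answer depends on a single quantity, the largest stable rank of a centered submatrix. If it is polylogarithmic, then one polynomial-time procedure, which does not know the constraint, matches the inequality up to logarithmic factors. Otherwise, all low-degree polynomial estimators miss it by a polynomial factor. For isotonic columns, we obtain in polynomial time the full adaptive inequality of Flammarion, Mao and Rigollet, which implies the reconstruction rate of Pilliat, Carpentier and Verzelen. We also reach the minimax rate for columns that are convex or concave in a latent position.

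## 1 Introduction

In crowdsourcing, psychometrics and seriation, one observes a noisy version of a matrix $M\in[0,1]^{n\times d}$ whose columns become simple when its rows are sorted in an unknown order. For instance, $M_{il}$ may be the probability that expert $i$ solves question $l$, and each column is then nondecreasing in the ability of the expert. In unfolding models, $M_{il}$ is the utility of option $l$ for voter $i$, and each column is concave, or merely unimodal, in the position of the voter.

Flammarion, Mao and Rigollet [6] showed that least squares over all orderings is statistically near-optimal in such models, and that it adapts to matrices with few constant pieces. No efficient way of computing it is known. For isotonic columns, Pilliat, Carpentier and Verzelen [15] proved that the worst-case rate is nevertheless attainable in polynomial time. In contrast, there is evidence of statistical-computational gaps in several neighboring problems [4, 5, 9].

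This paper identifies the property of a model that separates these two behaviors. It appears in [15] as a technical lemma: the operator and Frobenius norms of a centered isotonic matrix agree up to logarithms. We prove that this property alone, with no monotonicity, makes the whole oracle inequality attainable in polynomial time. We also prove that it is necessary in the low-degree framework.

### 1.1 Problem formulation

Let $n\ge2$ and $\lambda>0$. We consider two observation schemes.

- **Full observations**, as in [6]. We observe one matrix $Y=M+E$, where $\mathbb E\,e^{\langle E,W\rangle}\le e^{\|W\|_F^2/(2\lambda)}$ for all $W$.
- **Partial observations**, as in [15]. We observe a Poisson$(\lambda nd)$ number of independent pairs $(x_t,y_t)$. Here $x_t$ is uniform on $[n]\times[d]$ and, given $x_t$, the noise $y_t-M_{x_t}$ is centered and $1$-subGaussian.

For a real matrix $B$, let $\mathrm{pc}(B)$ be the total number of constant pieces of its columns, minimized over all orderings of the rows. Our benchmark is
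$$
\Psi(M,\lambda)=\min_{B\in\mathbb R^{n\times d}}\Big\{\|M-B\|_F^2+\frac{\mathrm{pc}(B)+n}{\lambda}\Big\}. \tag{1}
$$
There are at most $n!\,(nd)^P$ ways to choose an ordering and $P$ pieces. Hence, with full Gaussian observations, exhaustive penalized least squares has risk at most $C\log(nd)\Psi(M,\lambda)$ for every $M$ [11]. For unimodal $B$, this is the adaptive inequality of [6, Theorem 3.1].

The benchmark also contains the worst-case rates. Suppose that all columns have total variation at most $V$ along some ordering. Start a new piece whenever a column has moved by more than $(V/\lambda n)^{1/3}$. This gives
$$
\Psi(M,\lambda)\le 2n^{1/3}d\,(V/\lambda)^{2/3}+(n+d)/\lambda. \tag{2}
$$

We say that $M$ is *derived* from a matrix $A$ if $M_{il}=b_l+c_lA_{z(i),y(l)}$ for some maps $z,y$, some reals $b_l$ and some $c_l\ge0$. A *model* is a set of real matrices of arbitrary sizes. It is *hereditary* if it contains every matrix derived from one of its members. Thus one may permute, delete or repeat rows and columns, and change the origin and unit of each column. The isotonic, concave and unimodal models are all hereditary.

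Finally, the *hereditary stable rank* of $A$ is
$$
\kappa(A)=\max_{S,Q}\frac{\|A(S,Q)-\overline A(S,Q)\|_F^2}{\|A(S,Q)-\overline A(S,Q)\|_{\mathrm{op}}^2},\qquad \frac00=1. \tag{3}
$$
Here $A(S,Q)$ is the submatrix with rows $S$ and columns $Q$, and $\overline A(S,Q)$ replaces each of its columns by its mean.

### 1.2 Past results and our contributions

In the isotonic model with $\lambda=1$, the efficient estimator of [6] has risk at most $\mathrm{pc}(M)+n\sqrt d$, up to logarithms. The procedure of [15] ranks the rows with error $n^{2/3}\sqrt d+n$. This suffices for the worst-case reconstruction rate $n^{1/3}d+n$, but not for (1). If $n=d$ and each column takes a bounded number of values, it gives $n^{7/6}$, whereas (1) is of order $n$. The rate $n$ was known when $M$ is bi-isotonic and takes few values overall [7].

We prove three results.

1. A polynomial-time estimator attains (1) up to a factor $\kappa(M)^{O(1)}$ and logarithms, for all $n,d,\lambda$ and under misspecification (Theorem 2.2).
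2. From any matrix $A$ one can derive a problem on which low-degree polynomials miss (1) by a factor of about $\kappa(A)^{1/2}$ (Theorem 2.1).
3. In every hereditary model, the price of computation is either polylogarithmic or, for low-degree polynomials, polynomial (Theorem 2.3).

| Columns | Earlier polynomial-time bound | This paper |
|---|---|---|
| Isotonic, worst case | $n^{1/3}d+n$ [15] | $n^{1/3}d+n$ |
| Isotonic, $\mathrm{pc}(M)\le P$ | $P+n^{2/3}\sqrt d+n$ [6, 15] | $P+n$ |
| Convex or concave, worst case | no optimal bound known to us | $n^{1/3}d+n$ (minimax) |
| Any model with polylogarithmic $\kappa$ | none known to us | $\Psi(M,1)$ |

*Table 1. Reconstruction risks for $\lambda=1$, up to polylogarithmic factors.*

### 1.3 Connection to the literature

Low-degree lower bounds are known for specific priors in clustering, graphon estimation and seriation [4, 5, 9]. See [2] for a survey on ranking. For Gaussian mixtures with Gaussian centers, the hardness threshold behind Theorem 2.1 is due to Even, Giraud and Verzelen [4]. We show that the same obstruction occurs inside every hereditary model of large stable rank.

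The planted clique barriers to adaptation in [13, 17] concern benchmarks that are smaller than (1), because they also exploit blocks of columns. They are compatible with our results.

Our scope has three limits. First, we estimate $M$ and do not output a ranking, so the permutation rate of [15] does not follow from our results. Second, (1) uses no structure across columns, and is not the optimal rate for bi-isotonic or low-rank matrices. Third, our hardness results hold for polynomial estimators. This is a standard form of evidence, but not a proof against all efficient algorithms.

### 1.4 Overview of the techniques

The procedure repeatedly splits groups of rows along a principal direction. A small stable rank ensures that each split removes a noticeable fraction of the variance. This is the idea behind the trees of [3, 19] and the spectral steps of [8, 14, 15].

The difficulty is that each column has its own breakpoints. In [15], the relevant columns for a group are found by comparing the rows above it with those below it, which requires monotonicity. We use a different device. Before each split, we *defer* to a later stage the few columns on which the principal direction is largest. Either they carry much of the variance, or the remaining direction is both informative and delocalized. Nearby rows differ substantially on few columns, so a delocalized direction rarely separates them.

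For the lower bound, we use the cumulant method of Schramm and Wein [16]. A model need not be invariant under sign changes, so row sums may be informative. We control their contribution by selecting almost orthogonal columns and balancing their weights.

### 1.5 Notation

We write $\|\cdot\|$ for the Euclidean norm and $A_i$ for the $i$-th row of $A$. The letters $c,C$ denote positive numerical constants that may change from line to line.

## 2 Results

### 2.1 Low-degree lower bound

A *degree-$D$ estimator* is a matrix whose entries are polynomials of degree at most $D$ in the entries of $Y$.

**Theorem 2.1.** *Let $A$ have $n_0\ge2$ rows and set $L_0=\lceil\log_2(2n_0)\rceil$. Let $K,D,n,d$ be integers with*
$$20L_0\le K\le\kappa(A),\qquad 1\le D<K,\qquad n\ge d\ge K^{35}.$$
*There is a prior on matrices $M\in[0,1]^{n\times d}$, all derived from $A$ and with at most $K$ distinct rows, such that the following holds. If $Y=M+E$ with independent $\mathcal N(0,1)$ noise, then every degree-$D$ estimator satisfies*
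$$
\mathbb E\|\hat M-M\|_F^2\ge c\,\frac{K\sqrt{nd}}{D^4L_0^9}.
$$

For $n=Kd$, these matrices have $\Psi(M,1)\le2n$, while $K\sqrt{nd}=\sqrt K\,n$.

### 2.2 An oracle inequality in polynomial time

The randomized procedure $\mathbf{RSD}(k)$ of Section 3 depends on an integer $k\ge1$. Its running time is polynomial in $k$, $n$, $d$ and the size of the data. Set $L=\lceil\log_2(8knd(1+\lambda))\rceil$.

**Theorem 2.2.** *In both observation schemes, for every $M\in[0,1]^{n\times d}$, the output of $\mathbf{RSD}(k)$ satisfies*
$$
\mathbb E\|\hat M-M\|_F^2\le Ck^{10}L^{22}\Big[\Psi(M,\lambda)+\inf_{A:\ \kappa(A)\le k}\|M-A\|_F^2\Big].
$$

We have not optimized the exponents.

### 2.3 The dichotomy

For a model $\mathbb M$, let $\kappa_{\mathbb M}(n)$ be the supremum of $\kappa(A)$ over its members with $n$ rows. We call $\mathbb M$ *tame* if $\kappa_{\mathbb M}(n)=O(\log^{20}n)$, and *wild* otherwise.

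**Theorem 2.3.** *There are numerical constants $C,c_0>0$ such that the following holds for every hereditary model $\mathbb M$.*

*(a) Suppose that $\mathbb M$ is tame. For all large enough $n$, all $d$ and $\lambda$, and all $M\in\mathbb M\cap[0,1]^{n\times d}$, the output of $\mathbf{RSD}(\lceil\log^{21}n\rceil)$ satisfies, in both schemes,*
$$\mathbb E\|\hat M-M\|_F^2\le C\log^C\big(nd(1+\lambda)\big)\,\Psi(M,\lambda).$$

*(b) Suppose that $\mathbb M$ is wild, and consider full observations with $\mathcal N(0,1)$ noise. For infinitely many $n$, there is $d\le n$ such that every estimator of degree at most $n^{c_0}$ satisfies, for some $M\in\mathbb M\cap[0,1]^{n\times d}$,*
$$\mathbb E\|\hat M-M\|_F^2\ge n^{c_0}\,\Psi(M,1).$$

The estimator in (a) is the same for all models. The exponent $20$ could be replaced by any larger one, since a wild hereditary model has $\kappa_{\mathbb M}(n)\ge n^{0.9}$ infinitely often (Appendix B).

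### 2.4 Isotonic and convex models

**Proposition 2.4.** *Let $A$ have $n\geq 2$ rows.*

1. *If all columns are monotone, in either direction, along a common ordering, then $\kappa(A)\le C\log n$.*
2. *If $A_{il}=f_l(\zeta_i)$ with $\zeta_i\in\mathbb R$ and each $f_l$ convex or concave, then $\kappa(A)\le C\log^2n$.*
3. *If $A$ is obtained by stacking $A^1,\dots,A^r$, or by placing them side by side, then $\kappa(A)\le r+\sum_j\kappa(A^j)$.*

The unimodal model contains the identity matrix, for which $\kappa=n-1$, so it is wild. Concave and unimodal columns thus lie on opposite sides of the dichotomy.

**Corollary 2.5.** *In both schemes, a polynomial-time estimator satisfies, for every $M\in[0,1]^{n\times d}$,*
$$
\mathbb E\|\hat M-M\|_F^2\le C\log^C\big(nd(1+\lambda)\big)\min_A\Big\{\|M-A\|_F^2+\frac{K(A)+n}\lambda\Big\}.
$$
*The minimum is over row-permuted isotonic matrices, and $K(A)$ is the sum over the columns of $A$ of their numbers of distinct values.*

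Up to logarithms, this is the inequality proved in [6] for exhaustive least squares. By (2), it implies the reconstruction rate of [15]. It also applies to a single observation of each entry, without Poissonization.

**Corollary 2.6.** *Let $\lambda\in[1/(n\wedge d),1]$. Over the matrices $M\in[0,1]^{n\times d}$ whose columns are convex or concave functions of unknown positions $\zeta_1,\dots,\zeta_n$, a polynomial-time estimator has risk at most*
$$C\log^C(nd)\,\big(n^{1/3}d\lambda^{-2/3}+n/\lambda\big).$$
*With partial observations and Gaussian noise, this rate is minimax up to the logarithmic factor, even if all columns are concave.*

## 3 Description of the RSD procedure

### 3.1 Parameters and subsampling

For a large numerical constant $C_0$, set
$$
T=5kL,\qquad a=2560\,k^{1/2}T^{3/2}L^2,\qquad N_0=(T+1)L^3,\qquad \sigma^2=C_0L^2N_0/\lambda .
$$
The procedure accesses the data through at most $N_0$ *queries*. With full observations, every query returns the same matrix $Y$.

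With partial observations, we assign each observation to one of $N_0$ batches uniformly at random. A query takes the next unused batch and returns
$$Y_{il}=\frac{N_0}\lambda\sum_{t\in\text{batch}}y_t\mathbf 1\{x_t=(i,l)\}.$$
These matrices are independent, have independent entries, and have mean $M$. In both schemes we write $E=Y-M$.

### 3.2 Split and defer

A *cell* $(S,Q,R)$ consists of a set $S$ of rows, a set $Q$ of working columns and a set $R$ of deferred columns. The row sets of the current cells are disjoint. The variable $q$ below is an upper bound on $|Q|$. A cell is *small* if $|S|\rho^2<\sigma^2q$.

**Algorithm 1: $\mathbf{SD}(U,\rho)$**, for $U\subset[n]$ and $\rho\ge\sigma$.

1. Start with the single cell $(U,[d],\emptyset)$ and $q=d$.
2. While $q\ge\sigma^2\vee1$, perform the following *level*.
   - **(a)** Repeat the following *step* $T$ times. Discard the small cells and query $Y$. For each cell, compute the top singular value $s$ of $Y(S,Q)-\overline Y(S,Q)$ and a corresponding unit right singular vector $v$. Set $s=0$ if $Q=\emptyset$. If $s>a\rho\sqrt{|S|}$, do the following.
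     - *Defer.* Move from $Q$ to $R$ the $\lfloor q/2T\rfloor$ columns with largest $|v_l|$, or all of them if there are fewer. Let $w$ be $v$ with these coordinates set to zero.
     - *Split.* Cut $\mathbb R$ into intervals of length $h=s/(10\sqrt{|S|})$, with an independent uniform shift. Partition $S$ according to the interval containing $\langle Y_i,w\rangle$. Each part inherits $Q$ and $R$.
   - **(b)** Discard the small cells and query $Y$. For each cell, set $\hat M(S,Q)=\overline Y(S,Q)$.
   - **(c)** Replace each cell $(S,Q,R)$ by $(S,R,\emptyset)$, and $q$ by $q/2$.
3. For each cell, set $\hat M(S,Q)=0$. Return the rows of $\hat M$ that were never discarded.

A cell defers at most $q/2$ columns during a level, so $|Q|\le q$ holds throughout. There are at most $L$ levels.

### 3.3 Repeated split and defer

**Algorithm 2: $\mathbf{RSD}(k)$.**

1. Set $U=[n]$.
2. While $U\ne\emptyset$, perform the following *phase*. Run $\mathbf{SD}(U,2^{j/2}\sigma)$ for $j=0,1,\dots$ until a run discards at most half of $U$. Keep the rows returned by that run, and replace $U$ by the set of rows it discarded.
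3. Clip all entries to $[0,1]$.

No cell is small once $2^j\ge d$. Hence a phase contains at most $L$ runs. There are at most $L$ phases, so $N_0$ queries suffice.

### 3.4 Toy example

As an informal illustration, take $n=d$ and $M_{il}=\mathbf 1\{i\ge l\}$, for which $\Psi(M,1)\le3n$. Averaging all columns over common blocks of $p$ rows costs about $np+n^2/p\ge n^{3/2}$. However, only about $p$ columns vary on a block of $p$ consecutive rows. Once $p\le q/2T$, Algorithm 1 can defer all of them. It then stops splitting and averages the other columns over the whole block. The few deferred columns are treated on smaller blocks at later levels.

## Appendix A. Proof of Theorem 2.2

Fix a matrix $A$ with $\kappa(A)\le k$ and a minimizer $B$ in (1). Set
$$
\Delta=M-A,\qquad \delta_S^2=\sum_{i\in S}\|\Delta_i\|^2,\qquad \Omega=\|\Delta\|_F^2+\|M-B\|_F^2+\sigma^2\,\mathrm{pc}(B).
$$

### A.1 General analysis

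We call a run of $\mathbf{SD}$ *regular* if, at each of its queries, every current cell satisfies
$$
\|E(S,Q)\|_{\mathrm{op}}\le\sigma\sqrt{|S|+q}. \tag{4}
$$
Let $\xi$ be the event that all runs are regular.

**Lemma A.1.** *We have $\mathbb P(\xi^c)\le1/(nd(1+\lambda))$.*

In the next two statements, $m=|U|$.

**Proposition A.2.** *In a regular run of $\mathbf{SD}(U,\rho)$, the squared error on the returned rows is at most $CkL\,(a^2m\rho^2+\|\Delta\|_F^2)$.*

**Proposition A.3.** *Suppose that $m\rho^2\ge a^2\Omega$. For any fixed data, the probability over the shifts that $\mathbf{SD}(U,\rho)$ is regular and discards more than half of $U$ is at most $1/4$.*

Let us deduce the theorem. Condition on the data and on the history before a given phase. Let $\rho_*$ be the smallest number of the form $2^{j/2}\sigma$, $j\ge0$, with $m\rho_*^2\ge a^2\Omega$. Then $m\rho_*^2\le n\sigma^2+2a^2\Omega$.

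Let $\hat\rho$ be the value accepted in this phase. The event $\hat\rho^2\ge2^t\rho_*^2$ requires $t$ rejected runs with $\rho\ge\rho_*$. By Proposition A.3, its intersection with $\xi$ has probability at most $4^{-t}$. Hence $\mathbb E[\hat\rho^2\mathbf 1_\xi]\le2\rho_*^2$.

We now sum Proposition A.2 over the phases. Clipping does not increase the loss, and bounds it by $nd$ on $\xi^c$. Therefore
$$
\mathbb E\|\hat M-M\|_F^2\le CkL^2a^4(\Omega+n\sigma^2)+1/\lambda .
$$
Since $a^4\le Ck^8L^{14}$ and $\sigma^2\le CkL^6/\lambda$, the theorem follows. ∎

### A.2 Proof of Lemma A.1

With full observations, the usual net argument gives $\|E(S,Q)\|_{\mathrm{op}}^2\le C(|S|+|Q|+x)/\lambda$ with probability at least $1-e^{-x}$, for fixed $S,Q$. Take $x=CL(|S|+|Q|)$. A union bound then gives (4) for all pairs $(S,Q)$ simultaneously.

With partial observations, the current cells are independent of the queried batch, and we condition on them. Put $\mu=\lambda/N_0$. Each entry of $Y$ is compound Poisson. If $y$ denotes one observation of entry $(i,l)$, then for $|t|\le\mu$,
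$$
\log\mathbb E\,e^{tE_{il}}=\mu\,\mathbb E\big[e^{ty/\mu}-1-ty/\mu\big]\le Ct^2/\mu .
$$
Let $F_{il}$ be the symmetric dilation of the elementary matrix $e_ie_l^T$. Its eigenvalues lie in $\{0,\pm1\}$, so $\log\mathbb E\,e^{tE_{il}F_{il}}\preceq(Ct^2/\mu)F_{il}^2$. Moreover, $\sum_{S\times Q}F_{il}^2\preceq(|S|+q)I$.

For independent symmetric matrices $Z_j$ and $t>0$, one has [18, Theorem 3.6.1]
$$\mathbb P\Big(\lambda_{\max}\Big(\sum_j Z_j\Big)\ge x\Big)\le e^{-tx}\operatorname{tr}\exp\Big(\sum_j\log\mathbb E\,e^{tZ_j}\Big).$$
Take $t=\sqrt{\mu/(|S|+q)}$, which is at most $\mu$ because $q\ge\sigma^2\ge1/\mu$. Then (4) fails with probability at most $(n+d)\exp(C-\sqrt{C_0}L)$. A union bound over at most $n$ cells at each of at most $N_0$ queries concludes the proof. ∎

### A.3 Proof of Proposition A.2

For a cell, write $X=M(S,Q)-\overline M(S,Q)$, and call $\|X\|_F^2$ its *energy*. Since $\kappa(A)\le k$, we have $\|X\|_F\le\sqrt k(\|X\|_{\mathrm{op}}+\delta_S)+\delta_S$. Thus
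$$
\|X\|_F^2\le2k\|X\|_{\mathrm{op}}^2+8k\delta_S^2. \tag{5}
$$
For a cell that is not small, (4) gives
$$
\|E(S,Q)\|_{\mathrm{op}}\le2\rho\sqrt{|S|}. \tag{6}
$$
If the cell is split, this is at most $s/10$, because $a\ge20$. In that case,
$$
\|Xv\|\ge0.9s\qquad\text{and}\qquad\|X\|_{\mathrm{op}}\le1.1s. \tag{7}
$$

**Step 1: effect of one split.** Let $X^{(1)}$ consist of the newly deferred columns of $X$, and $X^{(2)}$ of the others. Let $\Pi$ be the projection of $\mathbb R^S$ that averages within each part. The parts have total energy $\|(I-\Pi)X^{(2)}\|_F^2$. Hence the energy decreases by
$$G=\|X^{(1)}\|_F^2+\|\Pi X^{(2)}\|_F^2 .$$
Let $v^{(1)}$ be the restriction of $v$ to the newly deferred columns. Then
$$Xv=X^{(1)}v^{(1)}+\Pi X^{(2)}w+(I-\Pi)X^{(2)}w .$$
By the Cauchy–Schwarz inequality, the sum of the first two terms has norm at most $\sqrt G$.

The scores $\langle Y_i,w\rangle$ vary by at most $h$ within a part. The last term therefore has norm at most $h\sqrt{|S|}+\|E(S,Q)\|_{\mathrm{op}}\le s/5$. By (7), we get $G\ge(0.7s)^2\ge0.4\|X\|_{\mathrm{op}}^2$.

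**Step 2: effect of one level.** A cell that is neither discarded nor split has $\|X\|_{\mathrm{op}}\le1.1a\rho\sqrt{|S|}$, by (6). A discarded cell loses all its energy. Using (5), we see that in all cases a step decreases the energy of a cell by at least
$$\frac{\|X\|_F^2}{5k}-2\delta_S^2-a^2\rho^2|S| .$$
The total energy is at most $nd$ at the start of a level. After $T=5kL$ steps, it is therefore at most
$$e^{-L}nd+5k\big(2\|\Delta\|_F^2+a^2m\rho^2\big).$$
Note that $e^{-L}nd\le1/\lambda\le\rho^2$.

**Step 3: conclusion.** In line 2(b), the squared error on a cell is $\|X\|_F^2+\|\overline E(S,Q)\|_F^2$. The matrix $\overline E(S,Q)$ is a rank-one projection of $E(S,Q)$, so the second term is at most $4\rho^2|S|$ by (6).

In line 3, each cell has $|Q|\le\sigma^2$, so the total error there is at most $m\sigma^2$. Every entry of a returned row is estimated exactly once. Summing over the levels proves the proposition. ∎

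### A.4 Proof of Proposition A.3

Fix the level with budget $q$ and set $p=\sigma^2q/\rho^2$. A cell is small at this level when it has fewer than $p$ rows, so we may assume $p>1$. Since $q\le d\le\mathrm{pc}(B)$, we have $p\le m/a^2$.

**Step 1: a random pair of neighbors.** List $U$ along an ordering that attains $\mathrm{pc}(B)$. Cut it into consecutive blocks with sizes in $[2p,6p]$. Independently of the run, draw $i$ uniformly in $U$, and $j$ uniformly in the block of $i$. Then $j$ is also uniform in $U$.

Let $Z_{ij}=\{l:B_{il}\ne B_{jl}\}$. Each column in $Z_{ij}$ has a jump inside the block. Hence
$$
\mathbb E|Z_{ij}|\le6p\,\mathrm{pc}(B)/m\le6q/a^2. \tag{8}
$$

Let $\mathrm{Sep}$ be the event that a split separates $i$ from $j$, at this level or an earlier one. If $i$ is discarded at this level, then at least half of its block has been separated from it. Therefore
$$
\mathbb P(i\text{ is discarded at this level, run regular})\le2\,\mathbb P(\mathrm{Sep},\text{ run regular}). \tag{9}
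$$

**Step 2: probability of separation at one step.** Consider a step at a level with budget $q'\ge q$. Condition on the earlier shifts. This determines the cells, and also whether (4) holds at this step. We assume that it does.

For a row $i'$ in a cell that is being split, define, using the quantities $X,w,h$ of that cell,
$$
x_{i'}=\frac{\|X_{i'}\|}h,\qquad e_{i'}=\frac{|\langle E_{i'},w\rangle|}h,\qquad b_{i'}=\frac{\|(M-B)_{i'}\|}h .
$$
Set these numbers to zero for all other rows. Recall that $h=s/(10\sqrt{|S|})\ge a\rho/10$. From (5), (6), (7) and $\Omega\le m\rho^2/a^2$, we obtain
$$
\sum x_{i'}^2\le242km+\frac{800km}{a^4}\le256km,\qquad\sum e_{i'}^2\le\frac{400m}{a^2},\qquad\sum b_{i'}^2\le\frac{100m}{a^4}. \tag{10}
$$

The $\lfloor q'/2T\rfloor$ largest coordinates of the unit vector $v$ were removed, so $\|w\|_\infty^2\le2T/q$. Suppose that $i$ and $j$ lie in the same cell and that it is being split. We decompose $\langle M_i-M_j,w\rangle$ into the coordinates in $Z_{ij}$ and the others. The shifted grid then separates $i$ and $j$ with probability at most
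$$
\frac{|\langle Y_i-Y_j,w\rangle|}h\le e_i+e_j+b_i+b_j+\sqrt{\frac{2T|Z_{ij}|}q}\,(x_i+x_j).
$$
Now average over $(i,j)$, using (8), (10) and the Cauchy–Schwarz inequality. The probability of separation at this step is at most
$$
\frac{40}a+\frac{20}{a^2}+\frac{\sqrt{12T}}a\cdot32\sqrt k\le\frac{160\sqrt{kT}}a .
$$

**Step 3: conclusion.** A run has at most $TL$ steps and $L$ levels. By (9), the expected fraction of discarded rows, counted on regular runs only, is at most
$$2L\cdot TL\cdot160\sqrt{kT}/a=1/8 .$$
Markov's inequality concludes the proof. ∎

## Appendix B. Proofs of Theorem 2.3, Proposition 2.4 and the corollaries

**Proof of Theorem 2.3.** For large $n$, a tame model has $\kappa_{\mathbb M}(n)\le\log^{21}n$. Part (a) is then Theorem 2.2 with $A=M$.

If $\mathbb M$ is wild, it contains matrices $A$ with arbitrarily many rows such that $K=\lfloor\kappa(A)\rfloor\ge L_0^{20}$. Apply Theorem 2.1 with $d=K^{35}$, $n=K^{36}$ and $D=\lfloor K^{1/100}\rfloor$. The prior is supported on members of $\mathbb M$ with $\Psi(M,1)\le2n$. The Bayes risk of degree-$D$ estimators is at least
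$$c\,n\,K^{1/2-4/100-9/20}=c\,n\,K^{1/100}.$$
This proves (b) with $c_0=1/4000$.

In addition, Step 1 of Appendix C shows that $\kappa_{\mathbb M}(K)\ge K/(20L_0)\ge K^{0.9}$ for these $K$, when they are large. ∎

**Proof of Proposition 2.4.** Let $X$ be a centered submatrix with $p$ rows. Suppose that an orthogonal projection $P$ satisfies $\|f\|^2\le C\|Pf\|^2$ for every column $f$ of $X$. Then $\|X\|_F^2\le C\operatorname{rank}(P)\|X\|_{\mathrm{op}}^2$. We construct such a projection in the first two cases.

*1.* Sort the rows. Partition them into $O(\log 2p)$ intervals, such that the first and last are singletons and adjacent sizes differ by a factor of at most $6$. For this, it suffices to double the sizes from both ends toward the middle. Let $P$ average within these intervals.

The values of a monotone $f$ on an inner interval lie between its means on the two adjacent intervals. Hence $\|f\|^2\le C\|Pf\|^2$.

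*2.* Sort the rows by position and use the same partition. By symmetry, we may assume that $f$ is convex. For an inner interval $I$, let $b_I$ be the larger of the two adjacent means. Since $f$ first decreases and then increases, $g=b_I-f$ is nonnegative on $I$. It is also concave in $\zeta$.

Cut $I$ at the midpoint of the range of $(\zeta_i)_{i\in I}$. On the left half, concavity and nonnegativity give $g_j\ge g_i/2$ for $i\le j$. The running maximum $g^*$ of $g$ is thus monotone and satisfies $g\le g^*\le2g$. The right half is symmetric.

Subdivide each half as in part 1, and let $P$ average within the resulting $O(\log^22p)$ intervals. This projection does not depend on $f$. Part 1, applied to $g^*$, gives $\|g\|_I\le C\|Pg\|_I$, where $\|\cdot\|_I$ is the norm restricted to $I$. Hence
$$\|f\|_I^2\le C|I|b_I^2+C\|Pf\|_I^2 .$$
Since $\sum_I|I|b_I^2\le C\|Pf\|^2$, the claim follows.

*3.* For matrices placed side by side, squared Frobenius norms add up, and each block has operator norm at most that of the whole.

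For stacked matrices, $X^TX$ is the sum of the $r$ within-group scatter matrices and a positive semidefinite matrix of rank less than $r$. Each term is dominated by $X^TX$. Taking traces concludes the proof. ∎

**Proof of Corollaries 2.5 and 2.6.** For Corollary 2.5, apply Theorem 2.2 with $k=\lceil C\log n\rceil$, and take $B=A$ in (1).

The upper bound in Corollary 2.6 follows from Theorem 2.2 with $k=\lceil C\log^2n\rceil$, and from (2) with $V=2$.

For the lower bound, any matrix with strictly increasing columns has concave columns, provided that the gaps $\zeta_{i+1}-\zeta_i$ grow fast enough. The closure of the concave model therefore contains the permuted isotonic model. Under Gaussian noise, the risk of a clipped estimator is continuous in $M$. The minimax risk is thus at least that of the isotonic model, which is at least $c(n^{1/3}d\lambda^{-2/3}+n/\lambda)$ by [15, Proposition 2.3]. ∎

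## Appendix C. Proof of the low-degree lower bound

We use three known results.

- *Matrix Chernoff bound* [18, Theorem 5.1.1]. If $u_j$ are independent vectors of norm at most $1$ in a space of dimension $N$, then
$$\mathbb E\Big\|\sum_j u_ju_j^T\Big\|_{\mathrm{op}}\le2\Big\|\sum_j\mathbb E\,u_ju_j^T\Big\|_{\mathrm{op}}+\log N.$$
- *Paving* [10, Theorem 6.1]. If $H$ is symmetric with zero diagonal, its indices can be partitioned into $(6/\eta)^4$ sets whose principal submatrices have norm at most $\eta\|H\|_{\mathrm{op}}$.
- *Cumulant bound* [16, Theorem 2.2]. Let $\Theta$ be a bounded random matrix and let $E$ be independent standard Gaussian noise. Every polynomial $g$ of degree at most $D$ satisfies
$$
\mathbb E\big(g(\Theta+E)-\Theta_{11}\big)^2\ge\mathbb E\,\Theta_{11}^2-\sum_{|\alpha|\le D}\frac{\mathrm{Cum}_\alpha^2}{\alpha!}. \tag{11}
$$
Here $\alpha$ ranges over multisets of entries, and $\mathrm{Cum}_\alpha$ is the joint cumulant of $\Theta_{11}$ and $(\Theta_e)_{e\in\alpha}$.

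**Step 1: selection of rows.** Let $X$ be a centered submatrix of $A$ that attains (3), and put $\Phi=\|X\|_F^2$. The rows with squared norm at most $\Phi/2n_0$ carry at most half of $\Phi$. The others fall into $L_0$ shells of the form $R^2/2<\|X_i\|^2\le R^2$. One shell therefore carries at least $\Phi/2L_0$.

Let $x$ be a uniform row of this shell, divided by $R$. Then $\|\mathbb E\,xx^T\|_{\mathrm{op}}\le2L_0/K$. By the Chernoff bound, there are $K$ such vectors, possibly with repetitions, that satisfy $\|\sum_{j\le K} x_jx_j^T\|_{\mathrm{op}}\le5L_0$.

Their mean has squared norm at most $5L_0/K\le1/4$. After centering them, we obtain a matrix $X'$ with $K$ rows, derived from $A$, such that
$$\|X'\|_F^2\ge K/4\qquad\text{and}\qquad\|X'\|_{\mathrm{op}}^2\le5L_0 .$$

**Step 2: selection of columns.** From now on, we view columns as functions on $[K]$, with inner product $\langle f,g\rangle=K^{-1}\sum_zf(z)g(z)$.

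Draw $\lfloor K/20L_0\rfloor$ columns of $X'$ independently, with probabilities proportional to their squared norms. Normalize them to unit vectors $u_y$. By the Chernoff bound, some draw has a Gram matrix $I+H$ of norm at most $2+\log K\le3L_0$. Paving with $\eta=1/(12L_0^2)$ yields a set $J_0$ with $|J_0|\ge cK/L_0^9$, on which $H$ has norm at most $1/(4L_0)$.

We next control the row sums of $H$. Define recursively
$$
J_{t+1}=\Big\{y\in J_0\setminus(J_1\cup\dots\cup J_t):\ |(H\mathbf 1_{J_t})_y|>\frac1{2L_0}\Big\}.
$$
The norm bound gives $|J_{t+1}|\le|J_t|/4$, so at most $L_0$ of the sets $J_0,J_1,\dots$ are nonempty. The set $J=J_0\setminus\bigcup_{t\ge1}J_t$ has size $K'\ge2|J_0|/3$.

For $y\in J$, we have $|(H\mathbf 1_J)_y|\le\sum_{t\ge0}|(H\mathbf 1_{J_t})_y|\le1/2$. In other words,
$$r_y:=\sum_{y'\in J}\langle u_y,u_{y'}\rangle\in[1/2,3/2].$$

**Step 3: construction of the prior.** Let $r=\sum_{y\in J}r_y$. Let $\nu$ be the law that gives probability $r_y/r$ to the function $u_y/r_y$, and put $s=6/K'\ge1/K$. This law has three properties.

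1. Each $f$ in its support has mean zero on $[K]$, and satisfies $\langle f,f\rangle\ge4/9$ and $\|f\|_\infty\le2\sqrt K$. Each atom has mass at least $1/(3K)$.
2. The operator $\Gamma\psi(f)=\int\langle f,f'\rangle\psi(f')\,d\nu(f')$ on $L^2(\nu)$ has norm at most $s$. Indeed, it has the same norm as $r^{-1}\sum_yu_y\otimes u_y/r_y$, which is at most $3/r$.
3. $\Gamma$ maps constants to constants, because $\Gamma\mathbf 1=1/r$.

Draw independently $z_i$ uniform on $[K]$, $f_l\sim\nu$, and $\omega_l\sim\mathrm{Bernoulli}(\varepsilon)$. Set
$$
M_{il}=\tfrac12+\Theta_{il},\qquad\Theta_{il}=\gamma\,\omega_lf_l(z_i),
$$
where $\varepsilon$ and $\gamma>0$ are defined by
$$
\varepsilon=K^{-13},\qquad\varepsilon\gamma^2s\sqrt{nd}=\frac1{2(D+1)^4}. \tag{12}
$$
Since $\gamma^2\le K/(\varepsilon d)\le K^{-21}$, the entries of $M$ lie in $[0,1]$. This matrix is derived from $A$ and has at most $K$ distinct rows. Moreover,
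$$
nd\,\mathbb E\,\Theta_{11}^2\ge\frac49nd\,\varepsilon\gamma^2=\frac{K'\sqrt{nd}}{27(D+1)^4}. \tag{13}
$$

**Step 4: control of the moments.** Let $G$ be a bipartite multigraph on rows and columns, with $m$ edges. Define
$$\mathrm{val}(G)=\mathbb E\prod_{(i,l)\in G}f_l(z_i).$$
Let $b=\sum_{\text{rows }i}(\deg i-2)_+$, and let $\beta$ be the dimension of the cycle space of $G$.

**Lemma C.1.** *If some row has degree one, then $\mathrm{val}(G)=0$. In all cases, $|\mathrm{val}(G)|\le s^{m/2}K^{6b+4\beta}$.*

*Proof.* The first claim holds because each $f$ has mean zero. Assume now that all rows have degree at least two.

Let $Z$ consist of the rows of degree at least three, together with at most $\beta$ further rows, chosen so that $G-Z$ has no cycle. At most $3b+2\beta$ edges meet $Z$. Call their number $m_0$.

Condition on $(z_i)_{i\in Z}$ and integrate over the other rows, which all have degree two. What remains is a forest on the columns, with $(m-m_0)/2$ edges. Each edge $\{l,l'\}$ carries the factor $\langle f_l,f_{l'}\rangle$. The vertices carry a total of $m_0$ *marks*, that is, factors $f_l(z_i)$ with $i\in Z$.

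Root each tree and integrate from the leaves. The subtree rooted at $l$ produces a function $\psi_l$ of $f_l$. It is the product of the marks at $l$ and of the functions $\Gamma\psi_{l'}$ over the children $l'$ of $l$. Suppose that this subtree has $e$ edges and $j$ marks. We claim that $\psi_l$ is constant if $j=0$, and that in general
$$\|\psi_l\|_{L^2(\nu)}\le s^e(2\sqrt K)^j(\sqrt{3K})^{(j-1)_+}.$$
This follows by induction. Subtrees without marks contribute constants, by property 3. Among the remaining factors, we bound all but one in supremum norm. By property 1, this costs at most $\sqrt{3K}$ times their $L^2(\nu)$ norm. Property 2 supplies one factor $s$ per edge.

Multiplying over the trees gives $|\mathrm{val}(G)|\le s^{(m-m_0)/2}(4K)^{m_0}$. Since $s\ge1/K$ and $K\ge16$, this is at most $s^{m/2}K^{2m_0}$. ∎

**Step 5: control of the cumulants.** Let $G$ be the multigraph formed by $\alpha$ and one extra edge $(1,1)$. Suppose that it has $m\le D+1$ edges, $n_1$ rows and $d_1$ columns. We have
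$$
\mathrm{Cum}_\alpha=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{F\in\pi}\mathbb E\prod_{e\in F}\Theta_e ,
$$
where $\pi$ ranges over the partitions of the edges.

The cumulant vanishes if $G$ is disconnected, by independence. It also vanishes if some row has degree one. In the remaining cases, $m\ge2$ and
$$n_1=(m-b)/2,\qquad d_1=(m+b)/2+1-\beta .$$

Let $G_\pi$ be the vertex-disjoint union of the blocks of $\pi$. Its parameters $b$ and $\beta$ are at most those of $G$. The product of moments associated with $\pi$ is at most $\gamma^m\varepsilon^{d_1}|\mathrm{val}(G_\pi)|$ in absolute value. Since $\sum_\pi(|\pi|-1)!\le m^m$, Lemma C.1 gives
$$
|\mathrm{Cum}_\alpha|\le m^m\gamma^m\varepsilon^{d_1}s^{m/2}K^{6b+4\beta}.
$$

At most $n^{n_1-1}d^{d_1-1}m^{2m}$ multisets $\alpha$ have given parameters $(m,b,\beta)$. Put $d'=\varepsilon^2d$, so that $d'\ge K^9$ and $\sqrt{d'/n}\le K^{-13}$. By (12),
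$$
nd\sum_{|\alpha|\le D}\mathrm{Cum}_\alpha^2\le d'\sum_{m=2}^{D+1}\big(m^4\varepsilon\gamma^2s\sqrt{nd}\big)^m\sum_{b\ge0}\Big(K^{12}\sqrt{\tfrac{d'}n}\Big)^b\sum_{\beta\ge0}\Big(\frac{K^8}{d'}\Big)^\beta\le2d' .
$$

Since $D+1\le K$, the quantity $2d'=2K^{-26}d$ is at most half of the right-hand side of (13). By symmetry, (11) applies to every entry. Every degree-$D$ estimator therefore has risk at least $K'\sqrt{nd}/(54(D+1)^4)$. As $K'\ge cK/L_0^9$, Theorem 2.1 follows. ∎
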